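# Sharp limits for mixed-precision iterative refinement beyond the square-root threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCormick, Benzaken, and Tamstorf showed that a multigrid V-cycle with unit roundoff $\varepsilon$ is an effective inner solver for iterative refinement when $\kappa^{1/2}\varepsilon$ is small, where $\kappa$ is the condition number. We determine what any deterministic inner solver can achieve on either side of this threshold. Our model is worst-case: the outer operations are exact, and the input and output of the inner solver carry unknown relative errors of size $\varepsilon$. Fix $K\ge1$ and let $\varepsilon^{-K}\ll\kappa\ll\varepsilon^{-K-1}$. The worst-case number of refinement steps needed to halve the energy error of a symmetric positive definite system is then exactly $2\lfloor 2^K/3\rfloor+1$. The lower bound holds for componentwise errors, even against solvers with unlimited memory and exact internal arithmetic. For discrete Laplacians under normwise errors, the same count holds, and the best asymptotic convergence factor is $(\kappa\varepsilon^{K+2})^{1/2^{K+1}}$ up to constants depending on $K$. Explicit schedules of shifted solves attain both bounds. For uniformly elliptic diffusion problems with linear finite elements, a multilevel inner solver running entirely in low precision attains them with $\varepsilon$ enlarged by logarithmic factors.

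## 1. Introduction

Mixed-precision solvers do most of their work in a short floating point format and recover accuracy through iterative refinement. For discretized elliptic equations, this becomes harder as the mesh is refined, because the condition number $\kappa$ grows while the formats available in hardware stay fixed. It is therefore natural to ask how much precision the inner solver needs, and what can be done when it has less.

The basic sufficient condition is due to McCormick, Benzaken, and Tamstorf [11]. They proved that running a V-cycle with unit roundoff $\varepsilon$ increases its energy convergence factor by $O(\kappa^{1/2}\varepsilon)$. This leads to progressive precision, with about $\frac12\log_2\kappa$ bits on each level. Later work treats quantized matrices [17], post-relaxation [12], block floating point arithmetic [9], and smoothers with their own precision [18]. The requirement can be circumvented in experiments by replacing nodal vectors with a multilevel format [3]. Outside multigrid, the range of refinement has been extended by more accurate inner computations [6, 13], and safeguards can prevent divergence [20]. None of these works gives a lower bound on the number of steps for all inner solvers.

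It is observed in [11] that merely rounding a vector can cause a relative energy error of order $\kappa^{1/2}\varepsilon$. This limits a single step, but later steps might remove that error cheaply. We determine how many steps the removal takes. For fixed $K$ and $\varepsilon^{-K}\ll\kappa\ll\varepsilon^{-K-1}$, the answer is governed by

$$
J_K=2\lfloor 2^K/3\rfloor+1
\qquad\text{and}\qquad
\rho_K=(\kappa\varepsilon^{K+2})^{1/2^{K+1}}. \tag{1.1}
$$

| $K$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Steps to halve the energy error, $J_K$ | 1 | 1 | 3 | 5 | 11 |
| Order of the best factor per step, $\rho_K$ | $(\kappa\varepsilon^2)^{1/2}$ | $(\kappa\varepsilon^3)^{1/4}$ | $(\kappa\varepsilon^4)^{1/8}$ | $(\kappa\varepsilon^5)^{1/16}$ | $(\kappa\varepsilon^6)^{1/32}$ |

Thus the condition of [11] is sharp for one step, and a second step does not relax it. Three steps reduce the requirement to about $\frac13\log_2\kappa$ bits, five steps to $\frac14\log_2\kappa$, and eleven to $\frac15\log_2\kappa$.

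The upper bounds hold for every symmetric positive definite (SPD) matrix. We prove two kinds of lower bounds. Under the componentwise error model of [11], they hold for explicit dense matrices whose order depends on the number of steps but not on $\varepsilon$ or $\kappa$. Under the normwise model of [12], they hold for the discrete Laplacian in every dimension. Both concern the errors that these models allow, rather than a particular rounding rule.

Several ingredients have precedents. Refinement with a shifted matrix goes back to Riley [15]. Recursive orderings of iteration parameters appear in stable Chebyshev iteration [10] and in gradient descent [1]. The sensitivity of ill-conditioned feedback loops to relative actuator errors is well known in control [16]. Our lower bounds use a resisting oracle [14], and our matrices resist sparse-plus-low-rank corrections in the spirit of matrix rigidity [19]. To our knowledge, the formulas (1.1) and the componentwise lower bound are new.

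Section 2 states the error models. Sections 3 and 4 introduce and analyze shifted refinement, and Sections 5 and 6 do the same for the multilevel inner solver. The lower bounds are proved in Sections 7 and 8. Section 9 concludes.

## 2. Floating Point Models

Let $A\in\mathbb R^{n\times n}$ be SPD, scaled so that $\|A\|=1$ in the Euclidean norm. Write

$$\kappa=\|A^{-1}\|,\qquad \|x\|_A=\|A^{1/2}x\|,\qquad A_\sigma=A+\sigma I .$$

The low unit roundoff, called $\dot\varepsilon$ in [11], is $\varepsilon=2^{-t}\le\frac12$. We ignore overflow and underflow, and we take the two higher precisions of [11] to be infinite.

Let $e_j=x_j-A^{-1}b$ be the error after $j$ steps. A *method* is a sequence of maps $\Phi_j$ that may depend on $A$ and $\varepsilon$. A *run* of the method satisfies

$$
\tilde r_j=Ae_j+\delta_j,\qquad
y_j=\Phi_j(\tilde r_0,\dots,\tilde r_j),\qquad
e_{j+1}=e_j-y_j-\eta_j . \tag{2.1}
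$$

The errors obey either the componentwise or the normwise bounds

$$|\delta_j|\le\varepsilon|Ae_j|,\qquad |\eta_j|\le\varepsilon|y_j|, \tag{C}$$

$$\|\delta_j\|\le\varepsilon\|Ae_j\|,\qquad \|\eta_j\|\le\varepsilon\|y_j\|. \tag{N}$$

Let $\mathcal E_N^{\rm C}(A)$ be the infimum of the numbers $E$ for which some method guarantees $\|e_N\|_A\le E\|e_0\|_A$ in every run obeying (C). Define $\mathcal E_N^{\rm N}(A)$ likewise. Then $\mathcal E^{\rm C}_N\le\mathcal E^{\rm N}_N$. Both are nonincreasing in $N$, because a method may return zero. The optimal convergence factor is

$$\rho_{\rm opt}(A)=\limsup_{N\to\infty}\mathcal E_N^{\rm N}(A)^{1/N}.$$

**Remark 2.1.** *Scope.* The V-cycle of [11] begins by rounding its right-hand side and ends with a low-precision subtraction. In the standard model of arithmetic [8], these two operations can commit any errors in (C) while all other operations are exact. Lower bounds for (2.1) therefore apply to every cycle with this interface, whatever its smoothers and coarse spaces. Methods that read their own output error $\eta_j$, or that pass vectors in a multiword or multilevel format, lie outside the model.

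## 3. Shifted Iterative Refinement

A *step with shift* $\sigma\in[0,1]$ subtracts from the iterate an approximate solution $y$ of $A_\sigma y=r$, where $r=Ax-b$. We say that the inner solver has *accuracy* $\xi$ if its computed output always has the form

$$
y=A_\sigma^{-1}(r+\delta)+\eta,\qquad
\|\delta\|\le\xi\|r\|,\qquad
\|\eta\|\le\xi\left(\|A_\sigma^{-1}r\|+\xi\|A_\sigma^{-1}\|\,\|r\|\right). \tag{3.1}
$$

In (2.1), the choice $y_j=A_\sigma^{-1}\tilde r_j$ has accuracy $\xi=\varepsilon$ under (N), and hence under (C).

Fix $K\ge0$, assume that $\xi\le 1/(48(K+1)^3)$, and put

$$
\theta=\frac1{12(K+1)^2},\qquad \beta=\frac\theta\xi\ge4(K+1),\qquad \sigma_k=\beta^{-k}. \tag{3.2}
$$

Let $\mathcal C_0$, $\mathcal F_0$, and $\mathcal F_{-1}$ be empty lists. For $k\ge1$, define the lists of shifts

$$
\mathcal C_k=(\mathcal C_{k-1},\sigma_k,\mathcal C_{k-1}),\qquad
\mathcal F_k=(\mathcal F_{k-2},\sigma_k,\mathcal C_{k-1}).
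$$

Their lengths are $2^k-1$ and $\lfloor2^{k+1}/3\rfloor$, the classical move counts for the Tower of Hanoi and the Chinese rings. Let $\mathcal F_k^*=(\mathcal C_{k-1},\sigma_k,\mathcal F^*_{k-2})$ be the reverse of $\mathcal F_k$.

> **Algorithm 1. Shifted Iterative Refinement ($\mathcal{SIR}$).**
> Input: $A$, $b$, an initial guess $x$, and a list of shifts.
> For each shift $\sigma$ in the list:
> 1. Compute $r\leftarrow Ax-b$.
> 2. Compute $y\approx A_\sigma^{-1}r$ with the inner solver.
> 3. Update $x\leftarrow x-y$.

The recursion has a simple motivation. A smooth error is visible in the rounded residual only after the more oscillatory errors have been reduced. Rounding its correction creates new oscillatory errors, which must then be reduced again.

## 4. Convergence Theory: Shifted Refinement

Assume (3.1) and (3.2). The exact error propagator for shift $\sigma_k$ is $G_k=\sigma_kA_{\sigma_k}^{-1}$. Taking minima eigenvalue by eigenvalue, define

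$$
\|e\|_{(k)}=\|\min(A/\sigma_k,1)\,e\|,\qquad
\|e\|_{[k]}=\|\min(A,\sigma_k)^{1/2}e\|.
$$

The following inequalities can be checked on eigenvectors:

$$
\begin{gathered}
\|e\|_{(k-1)}\le\|e\|_{(k)}\le\min\{\|e\|,\ \sigma_k^{-1}\|Ae\|,\ \sigma_k^{-1/2}\|e\|_{[k]}\},\\
\|G_ke\|_A\le\|e\|_{[k]}\le\min\{\|e\|_A,\ \sigma_k^{1/2}\|e\|\},\\
\sigma_k^{-1}\|AG_ke\|=\|A_{\sigma_k}^{-1}Ae\|\le\|e\|_{(k)}.
\end{gathered}\tag{4.1}
$$

Every $G_j$ is nonexpansive in all of these norms. Set $q=1+6K\theta$, so that $q^K<2$ and $6K\theta\le\frac12$.

**Lemma 4.1.** *One Step.* Let $1\le k\le K$ and $b_k=6(k-1)\theta$. Suppose that
$$\|e\|_{(k)}\le(1+b_k)U,\qquad \|Ae\|\le2\sigma_{k-1}U.$$
Then a step with shift $\sigma_k$ produces $e^+=G_ke-w-\eta$, where
$$
\|A_{\sigma_k}w\|\le2\theta\sigma_kU,\quad
\|\eta\|\le\frac{2\theta U}\beta,\quad
\|w+\eta\|\le3\theta U,\quad
\|e^+\|_{(k-1)}\le\frac{qU}\beta .
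$$

*Proof.* Take $w=A_{\sigma_k}^{-1}\delta$. The first bound follows from $\xi\sigma_{k-1}=\theta\sigma_k$. By (3.1) and (4.1),
$$\|\eta\|\le\xi(1+b_k+2\theta)U\le2\xi U,$$
which is the second. The third follows from $\|w\|\le2\theta U$ and $\beta\ge2$. Finally,
$$
\|e^+\|_{(k-1)}\le\frac{\|AG_ke\|+\|Aw\|}{\sigma_{k-1}}+\|\eta\|
\le\frac{(1+b_k+4\theta)U}{\beta}\le\frac{qU}\beta. \qquad\square
$$

**Lemma 4.2.** *Reducing the Residual.* Let $0\le k\le K$. Apply to $e$ either $\mathcal C_k$, with $U=\|e\|_{(k)}$, or $\mathcal F_k$, with $U=\sigma_k^{-1/2}\|e\|_A$. If $G$ is the exact propagator of the list, then the result $e'$ satisfies
$$\|Ae'\|\le q^k\sigma_kU,\qquad \|e'-Ge\|\le6k\theta U.$$

*Proof.* The case $k=0$ follows from $\|A\|=1$. For $k\ge1$, we use induction on both lists together. In either case, $\|e\|_{(k)}\le U$.

The first part of the list is $\mathcal C_{k-1}$ or $\mathcal F_{k-2}$. Its own value of $U$ is at most $U$ or equal to $U/\beta$, respectively. Its result therefore has residual norm at most $2\sigma_{k-1}U$ and differs from the exact result by at most $b_kU$. These two facts also hold for the empty list $\mathcal F_{-1}$.

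Lemma 4.1 now applies to the step with shift $\sigma_k$. The induction hypothesis for the final $\mathcal C_{k-1}$ gives
$$\|Ae'\|\le q^{k-1}\sigma_{k-1}\,qU/\beta=q^k\sigma_kU.$$
Adding the deviations of the three parts and using $\beta\ge4k$ gives
$$\|e'-Ge\|\le(b_k+3\theta+2b_k/\beta)U\le6k\theta U.\qquad\square$$

**Lemma 4.3.** *Reducing the Energy.* For $-1\le k\le K$, the list $\mathcal F_k^*$ maps $e$ to an error $e'$ with $\|e'\|_A\le2\|e\|_{[k]}$.

*Proof.* Let $k\ge1$ and $U=\sigma_k^{-1/2}\|e\|_{[k]}$. By Lemma 4.2, the result $f$ of $\mathcal C_{k-1}$ satisfies
$$\|f\|_{[k]}\le(1+b_k)\sigma_k^{1/2}U,\qquad \|Af\|\le2\sigma_{k-1}U.$$
Lemma 4.1 applies to the next step. Since $\|w\|_A\le\sigma_k^{-1/2}\|A_{\sigma_k}w\|$ and $\sigma_{k-2}^{1/2}=\beta\sigma_k^{1/2}$, we obtain
$$
\|f^+\|_{[k-2]}\le\|G_kf\|_A+\|w\|_A+\sigma_{k-2}^{1/2}\|\eta\|
\le(1+b_k+4\theta)\|e\|_{[k]}\le q\|e\|_{[k]}.
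$$
Repeat until the index is $0$ or $-1$, where the norm is the energy norm. $\square$

**Theorem 4.4.** *$\mathcal{SIR}$.* Assume (3.1) and (3.2), and let $\tau_k=\xi\max\{1,\kappa\sigma_k\}^{1/2}$.

(a) If $K\ge1$ and $\tau_{K-1}\le1$, then the $J_K$ steps $(\mathcal F_{K-1},0,\mathcal F_{K-1}^*)$ give
$$\|e_{J_K}\|_A\le11\,\tau_{K-1}\|e_0\|_A .$$

(b) If $\tau_K\le1$, then $p$ repetitions of the $2^K$ steps $(\mathcal C_K,0)$ give
$$\|e_{p2^K}\|_A\le2\kappa\,(7\tau_K)^p\|e_0\|_A .$$

*Proof.* (a) Normalize $\|e_0\|_A=1$, and write $\sigma=\sigma_{K-1}$ and $\tau=\tau_{K-1}$. By Lemma 4.2, the error $e$ after $\mathcal F_{K-1}$ satisfies
$$\|Ae\|\le2\sigma^{1/2},\qquad \|e\|\le\kappa^{1/2}+\tfrac12\sigma^{-1/2}.$$
The unshifted step leaves $e^+=-A^{-1}\delta-\eta$. Hence
$$
\|e^+\|_{[K-1]}\le\kappa^{1/2}\|\delta\|+\sigma^{1/2}\|\eta\|
\le2\tau+\left(\tau+\tfrac12\xi+2\tau^2\right)\le\tfrac{11}2\tau .
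$$
Now apply Lemma 4.3.

(b) Put $g=\max\{1,\kappa\sigma_K\}$ and $\tau=\tau_K$. For a splitting $e=w+\eta$, define
$$\Psi=\max\{\kappa\|Aw\|,\ g^{1/2}\|\eta\|\}.$$
Then $\|e\|\le2\Psi$ and $\kappa\sigma_K\|e\|_{(K)}\le2g^{1/2}\Psi$. By Lemma 4.2, the error $e'$ after $\mathcal C_K$ satisfies
$$\kappa\|Ae'\|\le4g^{1/2}\Psi,\qquad \|e'\|\le3\Psi.$$
By (3.1), the unshifted step leaves an error $w'+\eta'$ with
$$\kappa\|Aw'\|\le4\tau\Psi,\qquad g^{1/2}\|\eta'\|\le\tau(3+4\tau)\Psi.$$
Each repetition thus multiplies $\Psi$ by at most $7\tau$. The initial splitting with $w=0$ has $\Psi\le\kappa\|e_0\|_A$. $\square$

In particular, take $\xi=\varepsilon$, let $\varepsilon^{-K}\le\kappa\le\varepsilon^{-K-1}$, and let $\varepsilon$ be sufficiently small in terms of $K$. Then every SPD matrix satisfies

$$
\mathcal E^{\rm N}_{J_K}(A)\le C_K(\kappa\varepsilon^{K+1})^{1/2}\quad(K\ge1),
\qquad
\rho_{\rm opt}(A)\le C_K\,\rho_K . \tag{4.2}
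$$

The first bound is trivial when $\tau_{K-1}>1$, since $\mathcal E_N^{\rm N}\le1$.

## 5. Multilevel Inner Solver

We next realize (3.1) using only low-precision operations. Let $V_1\subset\dots\subset V_\ell\subset H_0^1(\Omega)$ be the linear finite element spaces on nested, shape-regular, quasi-uniform simplicial meshes of a Lipschitz polyhedron $\Omega\subset\mathbb R^d$. The mesh sizes are $h_j\simeq2^{-j}$. Let $A$ be the scaled stiffness matrix of $\int a\nabla u\cdot\nabla v$ on $V_\ell$, where $0<a_{\min}\le a\le a_{\max}$. Then $\kappa\simeq4^\ell$. In this section and the next, constants depend only on $\Omega$, the mesh regularity, and $a_{\max}/a_{\min}$.

We use the BPX generating system [5, 7]. As in [2], gradients are formed before interpolation, which avoids cancellation. For a shift $s\ge0$, let $Z$ have one column
$$\frac{\varphi}{\sqrt{(d+1)\ell}\;\|\varphi\|_{A_s}}$$
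for each hat function $\varphi$ on each level, written as a finest-grid nodal vector. Factor $A_s=H^tH$, where $Hu$ lists the weighted partial derivatives of $u$ on the finest elements, followed by the entries of $s^{1/2}u$. Put $F=HZ$.

A product with $Z$ is computed by scaling the coefficients and then interpolating and adding from coarse to fine. The same procedure handles the nodal rows of $F$. For the gradient rows, each element computes the gradient of its own level's contribution and adds the value inherited from its parent. Products with the transposes reverse these computations. Each product costs $O(n)$ operations. The required weights and shifts are prepared in advance and stored with relative error at most $\varepsilon$.

Define $\mathcal R_s(r)=Zv_\nu$, where
$$v_0=0,\qquad v_{i+1}=v_i+Z^tr-F^t(Fv_i).$$

> **Algorithm 2. Multilevel Shifted Solve ($\mathcal{ML}$).**
> Input: $r$ and $\sigma\in[0,1]$.
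> Let $\chi=\sigma+1/\kappa$, let $M\ge0$ be the least integer with $2^M\chi\ge1$, and let $s_i=\sigma+(2^{M-i}-1)\chi$.
> 1. Set $r_0\leftarrow r$.
> 2. For $i=0,\dots,M$, compute $u_i\leftarrow\mathcal R_{s_i}(r_i)$ and $r_{i+1}\leftarrow(s_i-\sigma)u_i$.
> 3. Return $y\leftarrow u_0+\dots+u_M$.

## 6. Convergence Theory: Multilevel Inner Solver

We use the following standard estimate [4]. If $Q_j$ is the $L^2$ projection onto $V_j$ and $Q_0=0$, then

$$\sum_{j=1}^\ell h_j^{-2}\|(Q_j-Q_{j-1})u\|_{L^2}^2\le C\|\nabla u\|_{L^2}^2,\qquad u\in V_\ell. \tag{6.1}$$

**Theorem 6.1.** *$\mathcal{ML}$.* In the setting of Section 5, there are constants $C_1,C_2$ with the following property. Let $\nu=\lceil C_1\ell t\rceil$, and suppose that $\xi=C_2\ell^4t^2\varepsilon\le1$. Then Algorithm 2, with its input rounded and all operations performed with unit roundoff $\varepsilon$, satisfies (3.1). It uses $O(n\ell^2t)$ operations.

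*Proof.* We first analyze $\mathcal R_s$. Each row of $F$ has at most $(d+1)\ell$ nonzeros, and each column has squared norm $1/((d+1)\ell)$. The Cauchy–Schwarz inequality gives $\||F|\|\le1$. Consequently, $\|Z\|^2\le\|A_s^{-1}\|$.

Expand each $(Q_j-Q_{j-1})u$ in the hat functions of level $j$. The inverse inequality, (6.1), and the $L^2$ orthogonality of these terms give a representation $u=Zv$ with $\|v\|^2\le C\ell\|u\|_{A_s}^2$, uniformly in $s$. The spectrum of $ZZ^tA_s$ therefore lies in $[1/(C\ell),1]$. In exact arithmetic, a suitable $C_1$ thus gives
$$\|Zv_\nu-A_s^{-1}r\|\le\varepsilon\|A_s^{-1}\|\,\|r\|.$$

In the products described in Section 5, each matrix entry is a sum of terms of one sign, and each term passes through $O(\ell)$ operations. The computed product with $X\in\{Z,Z^t,F,F^t\}$ is therefore an exact product with $X+\Delta$, where $|\Delta|\le C\ell\varepsilon|X|$. Note also that $|Z|=Z$.

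Put $\Gamma=\|Z\|\,\|r\|$. Iteration $i$ commits an error of at most $C\ell\varepsilon(\|v_i\|+\Gamma)$. Since $\|I-F^tF\|\le1$ and $\ell\nu\varepsilon$ is small, the computed iterates satisfy $\|v_i\|\le Ci\Gamma$. Their accumulated error is at most $C\ell\nu^2\varepsilon\Gamma$. Including the last product with $Z$, we obtain

$$\|\mathcal R_s(r)-A_s^{-1}r\|\le\zeta\|A_s^{-1}\|\,\|r\|,\qquad \zeta=C\ell^3t^2\varepsilon. \tag{6.2}$$

Relative errors of order $\varepsilon$ in the input are absorbed in $\zeta$. We may therefore treat $r_0=r$ and $r_{i+1}=(s_i-\sigma)u_i$ as exact.

Now let $\chi_i=2^{M-i}\chi=1/\|A_{s_i}^{-1}\|$. By (6.2),
$$u_i=A_{s_i}^{-1}r_i+z_i,\qquad \|z_i\|\le\zeta\|r_i\|/\chi_i .$$
Since $s_i-\sigma\le\chi_i$ and $M=O(\ell)$, we have $\|r_i\|\le(1+\zeta)^i\|r\|\le2\|r\|$. Sum the identities $A_\sigma u_i+r_{i+1}=r_i+A_{s_i}z_i$ and use $r_{M+1}=0$ to get

$$\sum_iu_i=A_\sigma^{-1}\Big(r+\sum_i(s_i-\sigma)z_i\Big)+\sum_iz_i. \tag{6.3}$$

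The perturbation of $r$ here has norm at most $2M\zeta\|r\|$, as required.

It remains to bound the last sum. Let $y^*=A_\sigma^{-1}r$, and let $r_i^*$ be the value of $r_i$ when all $z_j$ vanish:
$$r_i^*=\prod_{j<i}\big[(s_j-\sigma)A_{s_j}^{-1}\big]A_\sigma y^* .$$
Each bracket has norm at most one, and $\|A_{s_{i-1}}^{-1}A_\sigma\|\le1$. Hence $\|r_i^*\|\le2\chi_i\|y^*\|$ for $i\ge1$. This also holds for $i=0$, because $\chi_0\ge1$ and $\|A_\sigma\|\le2$. Moreover, $\|r_i-r_i^*\|\le2M\zeta\|r\|$. Thus
$$\|r_i\|/\chi_i\le\Theta:=2\|y^*\|+2M\zeta\|A_\sigma^{-1}\|\,\|r\|.$$
It follows that $\|z_i\|\le\zeta\Theta$ and $\|u_i\|\le2\Theta$. The last sum in (6.3) and the rounding errors in line 3 together have norm at most $C\ell\zeta\Theta$. This proves (3.1). The cost is that of $(M+1)\nu$ iterations. $\square$

**Remark 6.2.** *Effect of Internal Rounding.* If $\kappa\le\varepsilon^{-K-1}$ with $K$ fixed, then $\ell=O(t)$ and $\xi=O(t^6\varepsilon)$. Algorithm 2 therefore achieves the bounds of Theorem 4.4 with only a logarithmic loss relative to exact shifted solves.

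## 7. Lower Bounds: Componentwise Errors

Under (C), a method can make selected residual entries tiny and then read them with great absolute accuracy. It can also use sparse corrections, whose errors are equally sparse. We construct matrices for which neither device helps.

**Theorem 7.1.** *Componentwise Lower Bounds.*

(a) Let $K\ge2$ and $0<\rho<1$. There are $n$ and $C$, depending only on $K$ and $\rho$, such that whenever $\kappa\ge C\varepsilon^{-K}$, some SPD matrix of order $n$ and condition number $\kappa$ satisfies
$$\mathcal E^{\rm C}_N(A)\ge\rho\qquad\text{for all }N<J_K .$$

(b) Let $K\ge0$, $p\ge1$, and $N=p2^{K+1}$. There are $n$ and $C$, depending only on $K$ and $p$, such that whenever $C\varepsilon^{-K}\le\kappa\le\varepsilon^{-K-1}$, some SPD matrix of order $n$ and condition number $\kappa$ satisfies
$$\mathcal E_N^{\rm C}(A)\ge C^{-1}\rho_K^{\,N}.$$

Part (a) and (4.2) give the exact count $J_K$; for $K=1$, the lower bound of one step is trivial. Part (b) shows that the power of $\varepsilon$ gained per step in Theorem 4.4(b) cannot be increased. The proof occupies the rest of this section.

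### 7.1. The matrices

Fix integers $N,L\ge1$ and $0<\gamma<\frac14$. Put $n_{-1}=0$ and $n_k=(2N+3)^k$ for $0\le k<L$. Let $n_L=n$ be sufficiently large in terms of $N,L,\gamma$.

Let $X_k\subset\mathbb R^n$ consist of the values at $1,\dots,n$ of the polynomials of degree less than $n_k$. Let $\Pi_k$ be the orthogonal projector onto $X_k$, so that $\Pi_{-1}=0$ and $\Pi_L=I$.

For $0\le k<L$, every $n_k\times n_k$ submatrix of $\Pi_k$ is invertible. Indeed, $\Pi_k=V(V^tV)^{-1}V^t$ for a Vandermonde matrix $V$, any $n_k$ rows of which are independent. Let $s_*>0$ be the least singular value among all these submatrices. Define

$$A=\sum_{k=0}^L\lambda_k(\Pi_k-\Pi_{k-1}),\qquad \lambda_0=1,\quad 0<\lambda_{k+1}\le\tfrac12s_*\lambda_k . \tag{7.1}$$

We use two notions of size.

- A vector is *$(k,Y)$-large* if at least $n_k$ of its entries have modulus at least $Y$. Every vector is $(-1,Y)$-large.
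- A vector is *$(k,R)$-covering* if fewer than $n_k$ of its entries have modulus below $R$. This property persists when $k$ increases or $R$ decreases.

**Lemma 7.2.** *Persistent Errors.* The following holds for every sufficiently small $c>0$, with a threshold depending only on $N,L,\gamma$. Let $0\le k\le L$, $z>0$, and $f\in\mathbb R^n$. Let $Q,B$ be index sets with $|Q|=n_k$ and $|B|\le Nn_{k-1}$. Then there is a vector $u$ supported on $Q$ with
$$\|u\|\le z,\qquad \|Au\|\le\lambda_kz,\qquad (Au)_B=0,$$
that has the following property. Suppose that $e$ is obtained from $f+u$ by subtracting at most $N$ vectors, none of which is $(k-1,cz)$-large. Then:

(i) if $k<L$, the vector $Ae$ is $(k,c\lambda_kz)$-covering and $\|e\|_A\ge c\lambda_k^{1/2}z$;

(ii) if $k=L$, we have $\|e\|_A\ge(1-2\gamma)\lambda_L^{1/2}z$.

*Proof.* Write $\mathbb R^T$ for the vectors supported on $T$. We choose $u$ from
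$$W=\{w\in\mathbb R^Q:\ \Pi_{k-1}w=0,\ (Aw)_B=0\}.$$
On this space, $\|Aw\|\le\lambda_k\|w\|$. Its dimension satisfies
$$\dim W\ge n_k-(N+1)n_{k-1}>(N+1)n_{k-1}.$$
The subtracted vectors sum to a vector in some $\mathbb R^T$ with $|T|\le Nn_{k-1}$, plus a remainder of norm at most $N\sqrt n\,cz$.

(i) For $|S|=n_k$ and $|T|\le Nn_{k-1}$, define the seminorm
$$\phi_{S,T}(x)=\operatorname{dist}\big((Ax)_S,\ (X_{k-1}+A\mathbb R^T)_S\big).$$
It vanishes on $\mathbb R^T$ and is bounded by $\|(I-\Pi_{k-1})Ax\|$. Therefore

$$\phi_{S,T}(x)\le\min\{\|(Ax)_S\|,\ \lambda_k\|x\|,\ \lambda_k^{1/2}\|x\|_A\}. \tag{7.2}$$

For $w\in W$, we have $Aw=\lambda_k\Pi_kw+A(I-\Pi_k)w$, and so
$$\|(Aw)_S\|\ge(s_*\lambda_k-\lambda_{k+1})\|w\|\ge\tfrac12s_*\lambda_k\|w\|.$$
The subspace in the definition of $\phi_{S,T}$ has dimension less than $\dim W$. Hence there is a unit vector $w_{S,T}\in W$ such that $(Aw_{S,T})_S$ is orthogonal to that subspace. It satisfies $\phi_{S,T}(w_{S,T})\ge s_*\lambda_k/2$.

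There are at most $P=4^n$ pairs $(S,T)$. Set
$$u=\frac zP\sum_{S,T}t_{S,T}w_{S,T},\qquad \vartheta=\frac{s_*}{4P^2},$$
where the $t_{S,T}$ are independent and uniform on $[-1,1]$. With the other coefficients fixed, the values of $t_{S,T}$ for which $\phi_{S,T}(f+u)<\vartheta\lambda_kz$ lie in an interval of length $4P\vartheta/s_*=1/P$. By a union bound, some choice of $u$ satisfies $\phi_{S,T}(f+u)\ge\vartheta\lambda_kz$ for all pairs.

Take $c\le\vartheta/((N+1)\sqrt n)$. For the set $T$ determined by the subtracted vectors and for every $S$, we then have
$$\phi_{S,T}(e)\ge(\vartheta-N\sqrt n\,c)\lambda_kz\ge\sqrt n\,c\lambda_kz.$$
Both claims follow from (7.2).

(ii) The spaces $\mathbb R^T+\mathbb Rf$ have dimension at most $Nn_{L-1}+1$, which is independent of $n$. Their number is polynomial in $n$. For a uniformly random unit vector $w\in W$ and any unit vector $v$, the standard spherical cap estimate gives
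$$\Pr(|\langle w,v\rangle|>s)\le2\exp(-s^2\dim W/2).$$
Apply this to an orthonormal basis of each space. Since $\dim W\ge n-(N+1)n_{L-1}$, for large $n$ some $w$ has projection of norm at most $\gamma$ on all of them. With $u=zw$ and $N\sqrt n\,c\le\gamma$, we get $\|e\|\ge(1-2\gamma)z$. $\square$

Fix such a $c$ with $c\le\min\{s_*/2,\gamma/L\}$, and put $\mu=\varepsilon/(2N+2)$.

### 7.2. The adversary

The adversary chooses each rounding error some time after the step at which it occurs. It maintains a *displayed error* $\hat e$, initially zero. At step $j$, it shows the method $\tilde r_j=A\hat e$ and subtracts the answer $y_j$ from $\hat e$.

Between steps, it may *release* a vector $u$ by adding it to $\hat e$. Each release has a *source*. If the source is an earlier step $i$, then $-u$ is a summand of $\eta_i$. If the source is the start, then $u$ is a summand of $e_0$. These assignments define $e_0$ and all the $\eta_i$. The true error at step $j$ equals the displayed error plus all vectors whose source precedes step $j$ and whose release follows it.

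The basic operation is $\mathrm{Hold}(k,z,i)$, where $i$ is the source.

1. Let $Q$ index the $n_k$ entries of $y_i$ of largest modulus. If the source is the start, take any $n_k$ indices.
2. Let $B$ be the set of positions at which some residual displayed since the source has modulus below $\lambda_kz/\mu$.
3. Release the vector $u$ of Lemma 7.2 for $f=\hat e$.
4. Run the method, with no further releases, until it returns a $(k-1,cz)$-large vector. That step is called the *trigger*.

We call the operation *legal* if both of the following hold:

- **(L1)** The source is the start, or $y_i$ is $(k,z/\mu)$-large.
- **(L2)** Every residual displayed since the source is $(k-1,\lambda_kz/\mu)$-covering.

Condition (L2) gives $|B|\le Nn_{k-1}$, so the lemma applies. It follows that $|Au|\le\mu|\tilde r_j|$ at every step between the source and the release. If the source is a step, then (L1) gives $|u|\le\mu|y_i|$.

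The adversary stops immediately after the $N$th step and may then make one last legal release. There are at most $N+1$ releases in total. If all are legal, then
$$|\eta_i|\le\tfrac\varepsilon2|y_i|,\qquad |\tilde r_j-Ae_j|\le\tfrac\varepsilon2|\tilde r_j|.$$
These inequalities imply (C). We thus obtain a valid run, and $e_N$ is the final displayed error.

Define two procedures recursively, with $\mathrm{Mask}(-1,\cdot,\cdot)$ empty.

- $\mathrm{Block}(k,z,i)$ performs $\mathrm{Hold}(k,z,i)$ and then $\mathrm{Mask}(k-1,c\mu z,i')$, where $i'$ is the trigger of that Hold.
- $\mathrm{Mask}(k,z,i)$ performs $\mathrm{Mask}(k-1,z,i)$ and then $\mathrm{Block}(k,z,i)$.

Assume from now on that

$$\lambda_{k+1}\le c^2\mu\lambda_k,\qquad 0\le k<K. \tag{7.3}$$

**Lemma 7.3.** *Doubling.* Let $0\le k\le K$ and $k<L$. Suppose that $\mathrm{Block}(k,z,i)$ starts with a legal Hold, or that $\mathrm{Mask}(k,z,i)$ starts immediately after a step $i$ whose answer is $(k,z/\mu)$-large. Then all Holds in the procedure are legal, and all residuals it displays are $(k,c\lambda_kz)$-covering. Completing the Block takes at least $2^k$ steps. Completing the Mask takes at least $2^{k+1}-1$ steps.

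*Proof.* For $k=0$, each procedure is a single legal Hold, and Lemma 7.2 applies. Let $k\ge1$ and use induction.

In a Block, the residuals of the first Hold are covering by Lemma 7.2. Its trigger is $(k-1,cz)$-large, which is the hypothesis for the ensuing Mask. That Mask displays $(k-1,c^2\mu\lambda_{k-1}z)$-covering residuals, which suffices by (7.3). The number of steps is at least $1+(2^k-1)$.

In a Mask, the first part displays $(k-1,c\lambda_{k-1}z)$-covering residuals. Since $c\lambda_{k-1}\ge\lambda_k/\mu$, the ensuing Block starts legally. The number of steps is at least $(2^k-1)+2^k$. $\square$

### 7.3. Proof of Theorem 7.1

(a) Take $L=K$, $N=J_K-1$, and $\gamma=(1-\rho)/4$. Let $\lambda_k=\kappa^{-k/K}$. Then (7.1) and (7.3) hold when $\kappa\ge(c^2\mu)^{-K}$. The adversary proceeds in two phases.

*First phase.* For the indices $0\le k\le K-2$ with $k\equiv K\pmod 2$, in increasing order, perform $\mathrm{Block}(k,c\lambda_k^{-1/2},\text{start})$. All residuals displayed through the end of Block $k$ are $(k,c^2\lambda_k^{1/2})$-covering. By (7.3),
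$$c^2\lambda_k^{1/2}\ge\lambda_{k+2}^{1/2}/\mu .$$
Thus each successive Block starts legally, and so does a subsequent $\mathrm{Hold}(K,\lambda_K^{-1/2},\text{start})$. Completing this phase takes at least
$$2^{K-2}+2^{K-4}+\dots=\lfloor2^K/3\rfloor$$
steps.

*Second phase.* Put $z_K=\lambda_K^{-1/2}$ and $z_{k-2}=c\mu z_k$. The adversary performs *principal* Holds at levels $K,K-2,\dots$. The first is $\mathrm{Hold}(K,z_K,\text{start})$. After the principal Hold at a level $k+2\ge2$ ends with trigger $i$, it performs $\mathrm{Mask}(k-1,z_k,i)$ and then the principal $\mathrm{Hold}(k,z_k,i)$.

These last two operations form the beginning of $\mathrm{Mask}(k,z_k,i)$. By Lemma 7.3, they are legal and take at least $2^k$ steps. Completing the second phase therefore takes at least $1+\lfloor2^K/3\rfloor$ steps.

The two phases need at least $J_K>N$ steps. Hence, after $N$ steps, some principal Hold has not been triggered. Consider the first such Hold, at level $k$. If it has not begun, make its release now. This release is legal, since the covering bounds above hold for every residual displayed since its source.

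Lemma 7.2 now applies to $e_N$. If $k=K$, it gives $\|e_N\|_A\ge1-2\gamma$. If $k<K$, then (7.3) gives $\lambda_k^{1/2}z_k\ge1/c$, so $\|e_N\|_A\ge1$. On the other hand, each release satisfies $\|u\|_A\le\lambda_k^{1/2}z$. Summing the releases charged to the start gives
$$\|e_0\|_A\le1+Kc\le1+\gamma.$$
Thus $\mathcal E_N^{\rm C}(A)\ge(1-2\gamma)/(1+\gamma)\ge\rho$. Monotonicity covers smaller $N$.

(b) Take $L=K+p+1$, $\gamma=\frac18$, and
$$\lambda_k=(c^2\mu)^k\quad(k\le K),\qquad \lambda_k=c^{k-L}/\kappa\quad(K<k\le L).$$
Conditions (7.1) and (7.3) hold when $\kappa\ge C\varepsilon^{-K}$. Put
$$\omega=\min\{c\mu,\ c^2\mu^2\lambda_K/\lambda_{K+1}\},\qquad z_k=\omega^{L-k}\lambda_L^{-1/2}.$$

Begin with the principal $\mathrm{Hold}(L,z_L,\text{start})$. After the principal Hold at a level $k>K+1$ ends with trigger $i$, perform $\mathrm{Mask}(K,c\mu z_k,i)$ and then the principal $\mathrm{Hold}(k-1,z_{k-1},i)$.

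By Lemma 7.3, the Mask is legal and displays $(K,c^2\mu\lambda_Kz_k)$-covering residuals. The two terms in the definition of $\omega$ then give (L1) and (L2), respectively, for the next principal Hold.

Completing this program takes at least $1+p2^{K+1}>N$ steps. The first untriggered principal Hold, treated as in (a), gives $\|e_N\|_A\ge c\omega^p$, while $\|e_0\|_A\le1$. Since $\kappa\le\varepsilon^{-K-1}$, the number $\omega$ is at least a constant times $\kappa\varepsilon^{K+2}$. Finally, $(\kappa\varepsilon^{K+2})^p=\rho_K^N$. $\square$

## 8. Lower Bounds: Discrete Laplacians

Under (N), only the spectrum matters. An adversary with fixed delays then gives explicit constants for all $N$ at once.

**Theorem 8.1.** *Normwise Lower Bound.* Let $K\ge0$ and $\mu=\varepsilon/\sqrt{K+2}$. Suppose that $A$ has eigenvalues $\lambda_0>\dots>\lambda_{K+1}$ with $\lambda_{k+1}\le\mu\lambda_k/3$ for $0\le k<K$. Put
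$$\omega=\min\{\mu,\ \mu^2\lambda_K/(3\lambda_{K+1})\}.$$
Then, for every $N$,
$$\mathcal E_N^{\rm N}(A)\ge(\omega/2)^{\lceil N/2^{K+1}\rceil}.$$

*Proof.* Let $v_k$ be corresponding unit eigenvectors, and take $e_0=v_{K+1}$. Put $D_k=2^k-1$. Let $\mu_k=\mu$ for $k\le K$ and $\mu_{K+1}=\omega$, so that

$$\mu_{k+1}\lambda_{k+1}\le\mu^2\lambda_k/3,\qquad 0\le k\le K. \tag{8.1}$$

Set $y_j=0$ outside $0\le j<N$, and write $Y_j=\|y_j\|$. Display $\tilde r_j=A\hat e_j$, where $\hat e_j=e_0$ for $j\le0$ and
$$\hat e_{j+1}=\hat e_j-y_j+\sum_k\mu_ks_{j,k}Y_{j-D_k}v_k .$$
Here $s_{j,k}\in\{\pm1\}$ is the sign of $\langle\hat e_j-y_j,v_k\rangle$, with either choice at zero. Define the true run by
$$\eta_i=-Y_i\sum_k\mu_ks_{i+D_k,k}v_k.$$
Then $\|\eta_i\|\le\varepsilon Y_i$, and $\hat e_j=e_N$ for all sufficiently large $j$.

Let $z_k(j)=|\langle\hat e_j,v_k\rangle|$. The choice of signs gives
$$z_k(j+1)\ge\max\{0,z_k(j)-Y_j\}+\mu_kY_{j-D_k}.$$
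Hence, for all integers $a<j$,

$$z_k(j)\ge\mu_k\sum_{i=a}^{j-1}Y_{i-D_k}-\sum_{i=a+1}^{j-1}Y_i . \tag{8.2}$$

We next check the input error at a fixed step $j$. Put
$$M_k=\sum_{i=j-D_k}^{j-1}Y_i,\qquad \pi_k=\mu_k\lambda_kM_k.$$
Then $\pi_0=0$ and $\|\delta_j\|=\|A(\hat e_j-e_j)\|\le\|\pi\|$. Take $a=j-D_k-1$ in (8.2). Since $D_{k+1}=2D_k+1$, we find for $k\le K$ that
$$\mu M_{k+1}\le z_k(j)+(1+\mu)M_k.$$
By (8.1) and $\mu\le\frac12$, this implies
$$\pi_{k+1}\le\tfrac\mu3\lambda_kz_k(j)+\tfrac12\pi_k .$$
Taking Euclidean norms gives $\|\pi\|\le\frac23\mu\|A\hat e_j\|$. Hence $\|\delta_j\|\le\mu\|Ae_j\|$, and the run obeys (N).

Finally, let $z=|\langle e_N,v_{K+1}\rangle|$ and $T(a)=\sum_{i\ge a}Y_i$. Since $z_{K+1}(0)=1$, we have $z+T(0)\ge1$. Apply (8.2) with $k=K+1$, large $j$, and $a+D_{K+1}$ in place of $a$. It gives
$$z+T(a+2^{K+1})\ge\max\{z,\omega T(a)\}\ge\tfrac\omega2\,(z+T(a)).$$
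Iterate this inequality, noting that $T(a)=0$ for $a\ge N$ and that $\|e_N\|_A\ge z\|e_0\|_A$. $\square$

**Theorem 8.2.** *Discrete Laplacian.* Let $A$ be the scaled $(2d+1)$-point Dirichlet Laplacian on the unit cube with mesh size $h\le\frac13$. Assume the error model (N).

(a) For each $K\ge1$, there is a $C_K$ such that, if
$$C_K\varepsilon^{-K}\le\kappa\le C_K^{-1}\varepsilon^{-K-1},$$
then the least $N$ with $\mathcal E_N^{\rm N}(A)\le\frac12$ is exactly $J_K$.

(b) For each $K\ge0$, there is a $C_K$ such that, if $\varepsilon\le1/C_K$ and $\varepsilon^{-K}\le\kappa\le\varepsilon^{-K-1}$, then
$$C_K^{-1}\rho_K\le\rho_{\rm opt}(A)\le C_K\rho_K.$$

(c) Let $h\to0$ with $t\sim s\log_2\kappa/\log_2\log_2\kappa$ for a fixed $s>0$. Then $\rho_{\rm opt}(A)\to0$ if $s>1$, and $\rho_{\rm opt}(A)\to1$ if $s<1$.

*Proof.* Up to a common factor, the spectrum contains $\sin^2(j\pi h/2)$ for $1\le j<1/h$. These numbers include both extreme eigenvalues, and consecutive ones differ by a factor of at most $4$. Given $0<g<1$ with $\kappa\ge(4/g)^K$, we can therefore choose eigenvalues greedily so that

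$$\lambda_0=1,\qquad g\lambda_k/4<\lambda_{k+1}\le g\lambda_k\quad(0\le k<K),\qquad \lambda_K>1/\kappa . \tag{8.3}$$

(a) The upper bound is (4.2), and the lower bound is trivial for $K=1$. For $K\ge2$, take
$$L=K,\quad N=J_K-1,\quad \gamma=\tfrac18,\quad c=\frac\gamma{N+K},\quad \mu=\frac\varepsilon{2N+2}.$$
Use (8.3) with $g=c^2\mu$, and let $v_k$ be corresponding unit eigenvectors.

In Sections 7.2 and 7.3, reinterpret "$(k,Y)$-large" as having norm at least $Y$, and "$(k,R)$-covering" as having norm at least $R$. Release $u=\pm zv_k$, with the sign of $\langle f,v_k\rangle$. After subtracting at most $N$ vectors of norm below $cz$, we still have
$$|\langle e,v_k\rangle|\ge(1-\gamma)z.$$
This gives conclusions (i) and (ii) of Lemma 7.2. Conditions (L1) and (L2) now give $\|u\|\le\mu\|y_i\|$ and $\|Au\|\le\mu\|\tilde r_j\|$, so the run obeys (N). The rest of the proof of Theorem 7.1(a) is unchanged and yields $\mathcal E_N^{\rm N}(A)\ge\frac23$.

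(b) The upper bound is again (4.2). Let $\mu=\varepsilon/\sqrt{K+2}$. If $\kappa\ge(12/\mu)^K$, use (8.3) with $g=\mu/3$ and set $\lambda_{K+1}=1/\kappa$. Theorem 8.1 gives

$$\rho_{\rm opt}(A)^{2^{K+1}}\ge\tfrac12\min\{\mu,\ \tfrac13\mu^2(\mu/12)^K\kappa\}. \tag{8.4}$$

Since $\kappa\le\varepsilon^{-K-1}$, the right side is at least a constant times $\kappa\varepsilon^{K+2}$.

Otherwise, $K\ge1$ and $\kappa$ is within a constant factor of $\varepsilon^{-K}$. For small $\varepsilon$, we may apply (8.4) with $K-1$ in place of $K$. It bounds $\rho_{\rm opt}$ below by a constant times $\varepsilon^{1/2^K}$, which is comparable to $\rho_K$ in this range.

(c) Put $\Lambda=\log_2\kappa$. If $s>1$, choose $1<s'<s$ and $K=\lceil(\log_2\Lambda)/s'\rceil$. With $\xi=\varepsilon$, we eventually have $\beta^K\ge\kappa$. Theorem 4.4(b) then gives
$$\log_2(1/\rho_{\rm opt})\ge(t-3)/2^K\to\infty.$$
If $s<1$, choose $K=\lceil\log_2\Lambda\rceil$. Eventually $\kappa\ge(12/\mu)^{K+1}$, and (8.4) gives
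$$\log_2(1/\rho_{\rm opt})\le(t+O(\log K))/2^{K+1}\to0.\qquad\square$$

**Remark 8.3.** *Block Floating Point.* The errors used in this section lie in the span of at most $K+2$ sine vectors, whose entries are bounded by $(2^d/n)^{1/2}$. They therefore also satisfy (N) in the maximum norm, with $\varepsilon$ multiplied by $(2^d(K+2))^{1/2}$. This is the form of the error bound for vectors with one shared exponent, as used for multigrid in [9].

## 9. Conclusions

When the input and output of the inner solver carry worst-case relative errors, the condition $\kappa^{1/2}\varepsilon\ll1$ of [11] is the first in a sequence of sharp thresholds. Reaching condition numbers of order $\varepsilon^{-K-1}$ takes exactly $J_K$ steps, so each additional factor of $1/\varepsilon$ roughly doubles the count. For discrete Laplacians under normwise errors, $\kappa^{1/2}\varepsilon$ is the order of the best convergence factor while $\kappa\varepsilon\le1$, and $\rho_K$ replaces it beyond that point. Fixed lists of shifts attain these limits, so memory and adaptivity do not improve them.

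We have not optimized the constants or tracked the limiting accuracy caused by finite outer precisions. Our optimality statements count refinement steps, and Algorithm 2 costs logarithmic factors more per step than a V-cycle. Whether the lower bounds for the discrete Laplacian also hold under componentwise errors remains open.
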